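\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{model}{Model D}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ps}{{p^*}}
\newcommand{\Pconv}{\overset{\P}{\longrightarrow}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hp}{\widehat{p}_n}
\newcommand{\bl}{\bar{\ell}}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

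\title{A short proof of the consistency of information criteria\\ for PCA in high-dimensional multivariate extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Butsch and Fasen-Hartmann determined when the AIC and the BIC recover the number of significant principal components of an angular measure whose dimension is proportional to the number of extreme observations. We give one short proof of their four high-dimensional consistency theorems. It covers both criteria, bounded and diverging spikes, and dimensions below and above the number of extremes. From random matrix theory it needs only the Mar\v{c}enko--Pastur law and the limits of the extreme eigenvalues for a matrix with i.i.d.\ entries. No result on spiked models or on information criteria is assumed. The main tools are a deterministic two-sided bound for the likelihood gained by one more component, and a comparison of eigenvalues in relative error. We also show that the original inconsistency statements fail in two borderline cases, and we prove them in all other cases.
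\end{abstract}

\section{Introduction}

The extremal dependence of a regularly varying random vector $X\in\R^d$ is described by its angular measure, the limit law of $X/\|X\|$ given that $\|X\|$ is large. This measure has to be estimated from the $k$ observations of largest norm, and in applications $k$ is often comparable to $d$. Principal Component Analysis (PCA) is one way to reduce the dimension; see Cooley and Thibaud \cite{CT}, Drees and Sabourin \cite{DS} and the overview \cite{CSW}. It leaves open how many components should be kept.

Butsch and Fasen-Hartmann \cite{BF} answer this question with Akaike and Bayesian information criteria (AIC and BIC). They work in a directional version of the spiked model of Johnstone \cite{Joh}, with $\ps$ spikes and $d/k\to c>0$. Their main result says that the AIC finds $\ps$ if the smallest spike satisfies a gap condition, whereas the BIC requires the smallest spike to grow at least like $\log d$. It is stated as four theorems, one for each criterion and each of the cases $c<1$ and $c>1$ (\cite[Theorems 4.2, 4.4, 4.7 and 4.8]{BF}; we always refer to the arXiv version). The criteria and the gap conditions go back to Bai, Choi and Fujikoshi \cite{BCF}, who considered ordinary sample covariance matrices. In that setting other penalties are studied in \cite{CMC,DMW,HZGZ,HHI}, and Hu et al.\ \cite{HZGZ} treat the AIC and the BIC as members of one family.

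The only proof for the directional model that we know of is the one in \cite{BF}. For bounded spikes, it compares the eigenvalues in absolute error with those of an ordinary sample covariance matrix. It then applies a theorem of Bai and Yao \cite{BYao}, which rests on the exact separation theorem of Bai and Silverstein \cite{BS99}. For diverging spikes this comparison is not available, so the spikes and the bulk are analyzed a second time by other means. Averages of eigenvalues are obtained from the uniform convergence of empirical quantile functions. Finally, four proofs from \cite{BCF} have to be repeated with these limits as input.

The aim of this paper is to replace that chain of arguments by a short direct proof. It is based on three observations.
\begin{enumerate}[(i)]
\item The likelihood term of the criteria is a minimum over the noise level. Evaluating two neighboring minima at each other's minimizer bounds their difference from both sides. No expansion is needed, and the four theorems reduce to the comparison of one gain with one penalty.
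\item Passing to angles changes all eigenvalues by a \emph{factor} close to $1$. By a symmetrization with random signs, centering does the same to the leading eigenvalues. Relative errors are all that (i) requires, so bounded and diverging spikes need not be separated.
\item Angles are unit vectors. Hence the trace is known, and the average of the bulk eigenvalues can be read off without any quantile function.
\end{enumerate}
It then remains to locate the spikes of an ordinary sample covariance matrix. For bounded spikes the answer is due to Baik, Ben Arous and P\'ech\'e \cite{BBP}, Baik and Silverstein \cite{BaS} and Paul \cite{Paul}; for diverging spikes see \cite{BCF,CHP}. We include a proof that covers both cases. Its idea, a reduction to a $\ps\times\ps$ matrix of resolvent forms, is that of \cite{Paul} and of Benaych-Georges and Nadakuditi \cite{BGN}; see also \cite{JY}.

Several other ingredients are borrowed as well. The reduction to $k$ independent angles and the concentration of the norms are used in \cite{BF}, and comparing self-normalized with ordinary covariance matrices is familiar from Jiang \cite{Jiang} and El Karoui \cite{EK}. The minimum in (i) is the usual profile likelihood of probabilistic PCA \cite{TB}. The comparison of neighboring models, the function $x-1-\log x$ and inequality \eqref{eq:edge} below come from \cite{BCF}. Our contribution is the route through (i)--(iii). The fixed-dimensional results of \cite{BF} are not discussed here.

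\subsection*{Structure of the paper}
Section~\ref{sec:eig} introduces the model and states the three facts about the empirical eigenvalues that we need. Section~\ref{sec:ic} defines the criteria, states the main theorem and relates it to the four theorems of \cite{BF}. Section~\ref{sec:concl} concludes. The proofs are given in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $I_d$ for the identity matrix. For symmetric matrices, $\lambda_i(A)$ is the $i$-th largest eigenvalue of $A$, and $A\preceq B$ means that $B-A$ is positive semidefinite, which implies $\lambda_i(A)\le\lambda_i(B)$ for all $i$. Limits are taken as $n\to\infty$, and the index $n$ is often suppressed. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$.

\section{Asymptotic behavior of the eigenvalues in the directional model}\label{sec:eig}

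Throughout, the integer $\ps\ge1$ is fixed. So is the law of a symmetric random variable $v$ with $\E[v^2]=1$ and $\E[v^4]<\infty$.

\begin{model}\
\begin{enumerate}
\item[(D1)] The integers $d=d_n$ and $k=k_n<n$ satisfy $k\to\infty$ and $d/k\to c\in(0,\infty)$.
\item[(D2)] The symmetric matrix $\Gamma_n\in\R^{\ps\times\ps}$ has eigenvalues $\xi_{n,1}\ge\dots\ge\xi_{n,\ps}>1$, the spikes, with
\[
\liminf_{n\to\infty}\xi_{n,\ps}>1+\sqrt c\qquad\text{and}\qquad \xi_{n,1}=o(\sqrt d).
\]
\item[(D3)] The observations $X_1,\dots,X_n$ are i.i.d.\ copies of $Z\Theta$ with $\Theta=Y/\|Y\|$ and
\[
Y=\diag(\Gamma_n,I_{d-\ps})^{1/2}(v_1,\dots,v_d)^\top .
\]
Here $v_1,\dots,v_d$ are i.i.d.\ copies of $v$, and $Z$ is an independent standard Fr\'echet variable.
\end{enumerate}
\end{model}

\begin{remark}\label{rem:model}\
\begin{enumerate}[(a)]
\item In \cite{BF} it is assumed that either $\Gamma_n$ converges and $\lim\xi_{n,\ps}>1+\sqrt c$, or $\xi_{n,\ps}\to\infty$ and $\xi_{n,1}=o(\sqrt d)$. Both regimes satisfy (D2). The further assumption $k/n\to0$ made there is not needed.
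\item If $v$ has an atom at $0$, then $Y=0$ has an exponentially small positive probability. On that event we let $\Theta$ be a fixed unit vector multiplied by an independent fair sign.
\end{enumerate}
\end{remark}

Let $J$ be the set of indices of the $k$ observations of largest norm. The empirical covariance matrix of the extreme angles is
\[
\hS:=\frac1k\sum_{j\in J}\Big(\frac{X_j}{\|X_j\|}-\bar\Theta\Big)\Big(\frac{X_j}{\|X_j\|}-\bar\Theta\Big)^{\!\top},
\qquad \bar\Theta:=\frac1k\sum_{j\in J}\frac{X_j}{\|X_j\|},
\]
and we write $\hl_i:=\lambda_i(\hS)$. To treat all values of $c$ together, put
\[
m:=\min(d,k),\qquad M:=\max(d,k),\qquad y:=\min(c,1/c),\qquad \kappa:=\max(c,1).
\]
Then $m/M\to y$, $d/m\to\kappa$ and $(1\pm\sqrt c)^2/\kappa=(1\pm\sqrt y)^2$. We work with the rescaled eigenvalues and their tail averages
\[
\ell_i:=m\hl_i,\qquad \bl_p:=\frac1{m-1-p}\sum_{j=p+1}^{m-1}\ell_j,\qquad 0\le p\le m-2 .
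\]
Finally, for $x>1$ let
\[
\varphi_c(x):=x\Big(1+\frac c{x-1}\Big),\qquad \psi(x):=\frac{\varphi_c(x)}{\kappa}.
\]
On $[1+\sqrt c,\infty)$ the function $\varphi_c$ increases strictly from $(1+\sqrt c)^2$ to $\infty$.

\begin{theorem}\label{th:eig}
Under Model D the following statements hold.
\begin{enumerate}[(a)]
\item $\ell_i/\psi(\xi_{n,i})\Pconv1$ for $1\le i\le\ps$.
\item $(1-\sqrt y)^2-o_\P(1)\le\ell_{m-1}\le\ell_{\ps+1}\le(1+\sqrt y)^2+o_\P(1)$.
\item $\bl_{p_n}\Pconv1$ for every sequence of integers $p_n\ge0$ with $p_n=o(d)$.
\end{enumerate}
\end{theorem}

This is the part of \cite[Theorems 2.7 and 2.9]{BF} that matters for model selection. The limits of the individual bulk eigenvalues play no role, but they follow from the same proof (Remark~\ref{rem:bulk}).

\section{Information criteria for the number of principal components}\label{sec:ic}

\subsection{Consistency for arbitrary \texorpdfstring{$c>0$}{c>0}}

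\begin{definition}\label{def:ic}
For $0\le p\le m-2$ let
\[
L(p):=\sum_{i=1}^p\log\ell_i+(m-1-p)\log\bl_p,\qquad
\IC(p):=L(p)+a_n\,\frac{(p+1)(m-p/2)}{M}.
\]
The choice $a_n=2$ gives the \emph{AIC}, and $a_n=\log M$ gives the \emph{BIC}. Given a number $q_n$ of candidates with $\ps\le q_n\le m-2$, let $\hp$ be a minimizer of $\IC$ over $\{1,\dots,q_n\}$. The criterion is \emph{weakly consistent} if $\P(\hp=\ps)\to1$.
\end{definition}

Up to additive terms that do not depend on $p$, these are the criteria $\mathrm{AIC}^\circ$ and $\mathrm{BIC}^\circ$ of \cite[Definition 4.1]{BF} when $d<k$, and $\mathrm{AIC}^*$ and $\mathrm{BIC}^*$ of \cite[Definition 4.6]{BF} when $d>k$. Their behavior is governed by the function
\[
h(x):=x-1-\log x,\qquad x>0,
\]
which is strictly increasing on $[1,\infty)$. The reason is the following deterministic lemma.

\begin{lemma}\label{lem:gain}
For any numbers $\ell_1\ge\dots\ge\ell_{m-1}\ge0$ and any $1\le p\le m-2$ with $\bl_p>0$,
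\[
h\big(\ell_p/\bl_{p-1}\big)\le L(p-1)-L(p)\le h\big(\ell_p/\bl_p\big).
\]
\end{lemma}

In view of Theorem~\ref{th:eig}, the last true component thus gains about $h(\psi(\xi_{n,\ps}))$, while it adds about $ya_n$ to the penalty. The main theorem says that consistency is decided by the ratio
\[
\rho_n:=\frac{h(\psi(\xi_{n,\ps}))}{y\,a_n}.
\]

\begin{theorem}\label{th:main}
Assume Model D, and let $\IC$ be the AIC or the BIC. For the AIC, and for the BIC when $c=1$, assume also that $q_n=o(d)$.
\begin{enumerate}[(a)]
\item W.h.p., $\IC(p)>\IC(\ps)$ for all $\ps<p\le q_n$.
\item If $\liminf\rho_n>1$, then w.h.p.\ $\IC(p)>\IC(\ps)$ for all $0\le p<\ps$. Hence the criterion is weakly consistent.
\item If $\limsup\rho_n<1$, then w.h.p.\ $\IC(\ps-1)<\IC(\ps)$. Hence $\P(\hp<\ps)\to1$ if $\ps\ge2$.
\end{enumerate}
\end{theorem}

\subsection{Conditions for the AIC and the BIC}

Inserting the two values of $a_n$ gives explicit conditions on the smallest spike.

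\begin{corollary}\label{cor:main}
Let the assumptions of Theorem~\ref{th:main} hold.
\begin{enumerate}[(a)]
\item Suppose that $\xi_{n,\ps}\to\xi<\infty$. The AIC is weakly consistent if
\begin{equation}\label{eq:gap}
\psi(\xi)-1-\log\psi(\xi)>2y.
\end{equation}
If the opposite strict inequality holds and $\ps\ge2$, then $\P(\hp<\ps)\to1$.
\item If $\xi_{n,\ps}\to\infty$, then the AIC is weakly consistent.
\item If $\liminf\xi_{n,\ps}/\log d>\min(c,1)$, then the BIC is weakly consistent.
\item If $\limsup\xi_{n,\ps}/\log d<\min(c,1)$ and $\ps\ge2$, then the BIC satisfies $\P(\hp<\ps)\to1$.
\end{enumerate}
\end{corollary}

\begin{remark}\
\begin{enumerate}[(a)]
\item For $c<1$ we have $\psi=\varphi_c$ and $y=c$, and for $c>1$ we have $\psi=\varphi_c/c$ and $y=1/c$. So \eqref{eq:gap} is the gap condition of \cite[Theorem 4.2]{BF} in the first case and the modified gap condition of \cite[Theorem 4.7]{BF}, read at the limiting spike, in the second. Parts (a) and (b) give these two theorems.
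\item Parts (c) and (d) give \cite[Theorems 4.4 and 4.8]{BF}, in which $\xi_{n,\ps}/\log d$ tends to $\infty$ or to $0$. As in those theorems, $q_n$ may be as large as $m-2$ when $c\ne1$. The threshold $\min(c,1)$ is a by-product of the proof. For probabilistic PCA with $c<1$, the constant $c$ already appears in Drton, McCormack and Windisch \cite[Section 6]{DMW}.
\end{enumerate}
\end{remark}

The wording of the inconsistency statements in \cite{BF} admits two cases that Corollary~\ref{cor:main} leaves out, namely $\ps=1$ and equality in \eqref{eq:gap}. In both of them those statements are false.

\begin{example}\label{ex:border}\
\begin{enumerate}[(a)]
\item Let $\ps=1$. No candidate is smaller than $\ps$, so by Theorem~\ref{th:main}(a) both criteria are weakly consistent, whatever the value of $\rho_n$. If $p=0$ is admitted as a candidate, Theorem~\ref{th:main}(c) yields the inconsistency statements for $\ps=1$ too.
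\item Let $\ps\ge2$, fix $d_n$, $k_n$ and $q_n=o(d_n)$, and consider the AIC. By \eqref{eq:edge} below, there is a unique $\xi^\circ>1+\sqrt c$ that gives equality in \eqref{eq:gap}. For each $j\ge1$ the constant sequence $\Gamma_n=(\xi^\circ+1/j)I_{\ps}$ satisfies \eqref{eq:gap}. Hence there are $n_1<n_2<\cdots$ such that, with this matrix and for all $n\ge n_j$, the unique minimizer of the AIC is $\ps$ with probability at least $1-1/j$. Now set
\[
\Gamma_n:=(\xi^\circ+1/j)I_{\ps}\qquad\text{for } n_j\le n<n_{j+1}.
\]
Then $\Gamma_n\to\xi^\circ I_{\ps}$, so \eqref{eq:gap} fails, and yet the AIC is weakly consistent. The same construction with $\xi^\circ-1/j$, for large $j$, gives a sequence with the same limit and $\P(\hp<\ps)\to1$. Thus, at equality, the limit of $\Gamma_n$ does not determine whether the AIC is consistent.
\end{enumerate}
\end{example}

\section{Conclusion}\label{sec:concl}

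The high-dimensional behavior of the AIC and the BIC depends on three spectral facts: the spiked eigenvalues up to a factor $1+o_\P(1)$, bounds for the two edges of the bulk, and the trace. Lemma~\ref{lem:gain} turns these facts into the consistency theorems, and this step applies to any model in which Theorem~\ref{th:eig} holds. The directional model itself enters only in the proof of that theorem. There we use the independence of radius and angle and the symmetry of the angle, both of which are assumed in \cite{BF}. Removing either of them would require a further argument.

\appendix

\section{Proofs of Section~\ref{sec:eig}}\label{app:A}

The following classical theorem on matrices without spikes is all that we quote from random matrix theory. Part (a) is the Mar\v{c}enko--Pastur law \cite{MP}. Part (b) is due to Yin, Bai and Krishnaiah \cite{YBK} and Bai and Yin \cite{BYin}. See also \cite[Chapters 3 and 5]{BS}.

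\begin{theorem}\label{th:classical}
Let $H$ be a $d'\times k$ matrix of i.i.d.\ copies of $v$, where $k\to\infty$ and $d'/k\to c\in(0,\infty)$, and let $S=H^\top H/k$.
\begin{enumerate}[(a)]
\item The empirical distribution of the $k$ eigenvalues of $S$ converges weakly, in probability, to a probability measure $\mu_c$ on $[0,(1+\sqrt c)^2]$ with
\[
\int\frac{\mu_c(\mathrm dt)}{z-t}=\frac{z+1-c-\sqrt{(z+1-c)^2-4z}}{2z},\qquad z>(1+\sqrt c)^2 .
\]
\item $\lambda_1(S)\Pconv(1+\sqrt c)^2$ and $\lambda_{\min(d',k)}(S)\Pconv(1-\sqrt c)^2$.
\end{enumerate}
\end{theorem}

If $x>1+\sqrt c$, then $x':=1+c/(x-1)<x$, and $z=\varphi_c(x)$ satisfies $z=xx'$ and $z+1-c=x+x'$. The square root in (a) is then $x-x'$, so that
\begin{equation}\label{eq:mp}
\int\frac{x}{\varphi_c(x)-t}\,\mu_c(\mathrm dt)=1,\qquad x>1+\sqrt c .
\end{equation}

Let $V$ be a $d\times k$ matrix of i.i.d.\ copies of $v$. Write $U$ for its first $\ps$ rows and $W$ for the other rows. The columns $Y_1,\dots,Y_k$ of $\diag(\Gamma_n,I_{d-\ps})^{1/2}V$ are i.i.d.\ copies of $Y$, and $k^{-1}\sum_jY_jY_j^\top$ has the same $m$ largest eigenvalues as the $k\times k$ matrix
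\[
G:=\frac1kW^\top W+\frac1kU^\top\Gamma_nU .
\]

The set $J$ depends only on the radii, which are almost surely distinct and independent of the angles. So the extreme angles are $k$ i.i.d.\ copies of $\Theta$. By symmetry they have the joint law of $\epsilon_1\Theta_1,\dots,\epsilon_k\Theta_k$, where $\Theta_j$ is the angle of $Y_j$ and the $\epsilon_j$ are i.i.d.\ fair signs, independent of everything else. All our claims concern only the law of $\hS$. We may therefore assume that
\begin{equation}\label{eq:rep}
d\,\hS=A(I_k-uu^\top)A^\top,\qquad A:=\sqrt{d/k}\,(\Theta_1,\dots,\Theta_k),\qquad u:=\frac{(\epsilon_1,\dots,\epsilon_k)^\top}{\sqrt k}.
\end{equation}
Here $u$ is a unit vector, independent of $A$, with $\E[uu^\top]=I_k/k$.

The first lemma removes the normalization and the centering.

\begin{lemma}\label{lem:compare}
We have $\eta_n:=\max_{j\le k}\big|\|Y_j\|^2/d-1\big|\Pconv0$, and on the event $\{\eta_n<1\}$,
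\begin{equation}\label{eq:compare}
\frac{\lambda_{i+1}(G)}{1+\eta_n}\le d\,\hl_i\le\frac{\lambda_i(G)}{1-\eta_n},\qquad 1\le i<m .
\end{equation}
Moreover, $d\,\hl_i=(1+o_\P(1))\lambda_i(G)$ for each fixed $i$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the norms.} Let $\zeta_n:=(\|Y\|^2-d)/\sqrt d$. Since
\[
0\le\|Y\|^2-\sum_{i=1}^dv_i^2\le\xi_{n,1}\sum_{i=1}^{\ps}v_i^2
\]
and $\xi_{n,1}=o(\sqrt d)$, the difference $\zeta_n-d^{-1/2}\sum_{i\le d}(v_i^2-1)$ tends to $0$ in $L^2$. By the central limit theorem, $\zeta_n$ converges in law to a possibly degenerate normal variable, and $\E[\zeta_n^2]$ converges to the second moment of that variable. Hence $(\zeta_n^2)$ is uniformly integrable, and for every $t>0$,
\[
\P(\eta_n>t)\le k\,\P\big(|\zeta_n|>t\sqrt d\big)\le\frac k{t^2d}\,\E\big[\zeta_n^2\,\mathbf 1\{|\zeta_n|>t\sqrt d\}\big]\to0 .
\]

\textbf{Step 2: normalization.} On $\{\eta_n<1\}$ we have $AA^\top=k^{-1}\sum_j(d/\|Y_j\|^2)Y_jY_j^\top$, a sum of positive semidefinite matrices. Bounding the weights $d/\|Y_j\|^2$ gives
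\begin{equation}\label{eq:loewner}
\frac{\lambda_i(G)}{1+\eta_n}\le\lambda_i(AA^\top)\le\frac{\lambda_i(G)}{1-\eta_n},\qquad 1\le i\le m .
\end{equation}

\textbf{Step 3: centering.} By \eqref{eq:rep}, $d\,\hS=AA^\top-(Au)(Au)^\top$. Interlacing gives $\lambda_{i+1}(AA^\top)\le d\,\hl_i\le\lambda_i(AA^\top)$, and \eqref{eq:compare} follows. Now fix $i$. Let $E$ be the span of $i$ leading orthonormal eigenvectors of $AA^\top$, chosen as a measurable function of $A$, and let $\Pi$ be the orthogonal projection onto $A^\top E$. For every unit vector $w\in E$,
\[
d\,w^\top\hS w=\|A^\top w\|^2-\langle\Pi u,A^\top w\rangle^2\ge(1-\|\Pi u\|^2)\,\lambda_i(AA^\top).
\]
By the min-max theorem, the right-hand side is a lower bound for $d\,\hl_i$. Since $u$ is independent of $\Pi$, we have $\E\|\Pi u\|^2=\E[\tr\Pi]/k\le i/k\to0$. Together with \eqref{eq:compare} and \eqref{eq:loewner}, this proves the last claim.
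\end{proof}

The second lemma locates the spiked eigenvalues of $G$.

\begin{lemma}\label{lem:spike}
For $1\le i\le\ps$ we have $\lambda_i(G)/\varphi_c(\xi_{n,i})\Pconv1$.
\end{lemma}

\begin{proof}
By passing to subsequences we may assume that $\xi_{n,i}\to\xi\in(1+\sqrt c,\infty]$. Fix $\tau>0$ with $\tau\ne1$ and $\tau\xi>1+\sqrt c$, and put
\[
x_n:=\tau\xi_{n,i},\qquad z_n:=\varphi_c(x_n),\qquad N:=W^\top W/k .
\]
Choose a constant $b$ with $(1+\sqrt c)^2<b<\lim z_n$, and let $n$ be so large that $z_n>b$. By Theorem~\ref{th:classical}(b), w.h.p.\ $\|N\|\le b$. Define the positive definite matrix $R:=x_n(z_nI_k-N)^{-1}$ on this event, and put $R:=I_k$ otherwise.

\textbf{Step 1.} We show that $K:=URU^\top/k\Pconv I_{\ps}$. On $[0,b]$ the functions $t\mapsto x_n/(z_n-t)$ converge uniformly, to $\tau\xi/(\varphi_c(\tau\xi)-t)$ if $\xi<\infty$ and to $1$ if $\xi=\infty$. Hence $\|R\|$ is bounded by a constant, and Theorem~\ref{th:classical}(a) and \eqref{eq:mp} give $\tr(R)/k\Pconv1$. The matrix $U$ is independent of $R$. Given $R$, the mean of $K$ is $(\tr(R)/k)I_{\ps}$. Its off-diagonal entries have conditional variance $\tr(R^2)/k^2$, and its diagonal entries have conditional variance
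\[
\frac1{k^2}\Big((\E[v^4]-1)\sum_jR_{jj}^2+2\sum_{j\ne l}R_{jl}^2\Big)\le\frac{2\,\E[v^4]\tr(R^2)}{k^2}.
\]
Both are $O(1/k)$, so the claim follows from Chebyshev's inequality.

\textbf{Step 2.} Put $B:=k^{-1/2}R^{1/2}U^\top\Gamma_n^{1/2}$. On $\{\|N\|\le b\}$,
\[
R^{1/2}(G-z_nI_k)R^{1/2}=BB^\top-x_nI_k .
\]
By Sylvester's law of inertia, $\lambda_i(G)>z_n$ holds if and only if $\lambda_i(BB^\top)>x_n$. The matrix $B^\top B=\Gamma_n^{1/2}K\Gamma_n^{1/2}$ satisfies $\lambda_{\ps}(K)\Gamma_n\preceq B^\top B\preceq\lambda_1(K)\Gamma_n$, so Step 1 gives
\[
\lambda_i(BB^\top)=\lambda_i(B^\top B)=(1+o_\P(1))\,\xi_{n,i}.
\]
Therefore $\P(\lambda_i(G)>\varphi_c(\tau\xi_{n,i}))$ tends to $1$ if $\tau<1$ and to $0$ if $\tau>1$. Finally, $\varphi_c(\tau\xi_{n,i})/\varphi_c(\xi_{n,i})$ converges to $\varphi_c(\tau\xi)/\varphi_c(\xi)$ if $\xi<\infty$ and to $\tau$ if $\xi=\infty$. This limit tends to $1$ as $\tau\to1$, which proves the lemma.
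\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eig}]
(a) Combine Lemmas~\ref{lem:compare} and~\ref{lem:spike} with $d/m\to\kappa$.

(b) Let $\nu_i:=\lambda_i(V^\top V/k)$. The matrix $G-V^\top V/k=U^\top(\Gamma_n-I_{\ps})U/k$ is positive semidefinite and has rank at most $\ps$. Weyl's inequalities and \eqref{eq:compare} give, on $\{\eta_n<1\}$,
\begin{equation}\label{eq:bulk}
\frac{\nu_{i+1}}{1+\eta_n}\le d\,\hl_i\le\frac{\nu_{i-\ps}}{1-\eta_n},\qquad \ps<i<m .
\end{equation}
Take $i=m-1$ on the left and $i=\ps+1$ on the right, apply Theorem~\ref{th:classical}(b), and multiply by $m/d\to1/\kappa$.

(c) The $\Theta_j$ are unit vectors, so $\tr(AA^\top)=d$ and $\E\|Au\|^2=d/k$. Thus $\tr\hS=1-\|Au\|^2/d\Pconv1$. Since $\hS$ has rank at most $m$, this means that $\ell_1+\dots+\ell_m=m(1+o_\P(1))$. The terms $\ell_1,\dots,\ell_{p_n}$ and $\ell_m$, which do not occur in $\bl_{p_n}$, add up to at most
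\[
\ps\ell_1+(p_n+1)\ell_{\ps+1}=O_\P(\xi_{n,1}+p_n+1)=o_\P(m)
\]
by (a) and (b). As $(m-1-p_n)/m\to1$, the claim follows.
\end{proof}

\begin{remark}\label{rem:bulk}
Let $Q:[0,1]\to[(1-\sqrt y)^2,(1+\sqrt y)^2]$ be the continuous quantile function of the Mar\v{c}enko--Pastur distribution with ratio $y$. That distribution is the limit of the empirical distribution of $\nu_1/\kappa,\dots,\nu_m/\kappa$. Together with Theorem~\ref{th:classical}(b), this gives $\nu_{i_n}/\kappa\Pconv Q(1-\alpha)$ whenever $1\le i_n\le m$ and $i_n/m\to\alpha\in[0,1]$. By \eqref{eq:bulk}, $\ell_{i_n}$ has the same limit if $\ps<i_n<m$. We do not use this fact.
\end{remark}

\section{Proofs of Section~\ref{sec:ic}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
For $r\in\{p-1,p\}$, the function
\[
F_r(s):=\sum_{i=1}^r\log\ell_i+\sum_{j=r+1}^{m-1}\Big(\log s+\frac{\ell_j}s-1\Big),\qquad s>0,
\]
attains its minimum $L(r)$ at $s=\bl_r$. Since $F_{p-1}(s)-F_p(s)=h(\ell_p/s)$, we obtain
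\begin{align*}
L(p-1)&\le F_{p-1}(\bl_p)=L(p)+h(\ell_p/\bl_p),\\
L(p)&\le F_p(\bl_{p-1})=L(p-1)-h(\ell_p/\bl_{p-1}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Note that $\ell_p\ge\bl_{p-1}\ge\bl_p\ge\ell_{m-1}$. W.h.p.\ $\bl_{q_n}>0$, by Theorem~\ref{th:eig}(c) if $q_n=o(d)$ and by Theorem~\ref{th:eig}(b) if $c\ne1$. We work on this event, on which $\IC(0),\dots,\IC(q_n)$ are finite. For $1\le p\le q_n$,
\begin{equation}\label{eq:incr}
\IC(p)-\IC(p-1)=\pi_p-\Delta_p,\qquad \pi_p:=a_n\frac{m-p}M,\qquad \Delta_p:=L(p-1)-L(p).
\end{equation}

\textbf{Step 1: $\ps<p\le q_n$.} For all these $p$, Lemma~\ref{lem:gain} gives
\[
\Delta_p\le D_n:=h\big(\ell_{\ps+1}/\bl_{q_n}\big).
\]
Suppose first that $q_n=o(d)$. Then $D_n\le h((1+\sqrt y)^2)+o_\P(1)$ by Theorem~\ref{th:eig}(b) and (c). Since $\log(1+t)>t-t^2/2$ for $t>0$,
\begin{equation}\label{eq:edge}
h\big((1+\sqrt y)^2\big)=2\sqrt y+y-2\log(1+\sqrt y)<2y .
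\end{equation}
For both criteria and large $n$ we have $\pi_p\ge2(m-q_n)/M$, and this bound tends to $2y$. So w.h.p.\ all increments \eqref{eq:incr} with $\ps<p\le q_n$ are positive.

It remains to consider the BIC with $c\ne1$ and arbitrary $q_n$. Here $y<1$, so $D_n\le h(\ell_{\ps+1}/\ell_{m-1})=O_\P(1)$ by Theorem~\ref{th:eig}(b). The numbers $\pi_{\ps+1},\dots,\pi_p$ are positive and form an arithmetic progression, so their mean is at least $\pi_{\ps+1}/2$. Summing \eqref{eq:incr} yields
\[
\IC(p)-\IC(\ps)\ge(p-\ps)\big(\pi_{\ps+1}/2-D_n\big),\qquad \ps<p\le q_n .
\]
Since $\pi_{\ps+1}\sim y\log M\to\infty$, this proves (a).

\textbf{Step 2: $1\le p\le\ps$.} By Theorem~\ref{th:eig}(a) and (c), both arguments of $h$ in Lemma~\ref{lem:gain} equal $(1+o_\P(1))\psi(\xi_{n,p})$. They lie in $[1,\infty)$, where $h$ is $1$-Lipschitz. Moreover, $\psi(\xi_{n,p})\ge(1+\sqrt y)^2$, and $x/h(x)$ is bounded for $x\ge(1+\sqrt y)^2$. Hence $\Delta_p=(1+o_\P(1))\,h(\psi(\xi_{n,p}))$. As $\pi_p\sim ya_n$, we get
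\[
\frac{\Delta_p}{\pi_p}=(1+o_\P(1))\,\frac{h(\psi(\xi_{n,p}))}{y\,a_n}.
\]
For large $n$ the last fraction is at least $\rho_n$, and for $p=\ps$ it equals $\rho_n$. If $\liminf\rho_n>1$, then w.h.p.\ the increments \eqref{eq:incr} are negative for $p=1,\dots,\ps$. If $\limsup\rho_n<1$, then w.h.p.\ the increment at $p=\ps$ is positive. Together with (a), this proves (b) and (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the AIC, $\rho_n\to h(\psi(\xi))/(2y)$ in case (a) and $\rho_n\to\infty$ in case (b). For the BIC, put $\rho_n':=\xi_{n,\ps}/(\min(c,1)\log d)$. Along a subsequence on which $\xi_{n,\ps}$ is bounded, both $\rho_n$ and $\rho_n'$ tend to $0$. Along a subsequence on which $\xi_{n,\ps}\to\infty$, we have $\rho_n/\rho_n'\to1$, because $h(\psi(x))\sim x/\kappa$ as $x\to\infty$, $\log M\sim\log d$ and $\kappa y=\min(c,1)$. Thus $\rho_n$ and $\rho_n'$ have the same limit points in $[0,\infty]$. All four statements now follow from Theorem~\ref{th:main}.
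\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCF} Bai, Z., Choi, K.~P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. \emph{Ann. Statist.} \textbf{46} 1050--1076.

\bibitem{BS99} Bai, Z. and Silverstein, J.~W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} \textbf{27} 1536--1555.

\bibitem{BS} Bai, Z. and Silverstein, J.~W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, New York.

\bibitem{BYao} Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.} \textbf{106} 167--177.

\bibitem{BYin} Bai, Z. and Yin, Y.~Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} \textbf{21} 1275--1294.

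\bibitem{BBP} Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} \textbf{33} 1643--1697.

\bibitem{BaS} Baik, J. and Silverstein, J.~W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} \textbf{97} 1382--1408.

\bibitem{BGN} Benaych-Georges, F. and Nadakuditi, R.~R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} \textbf{227} 494--521.

\bibitem{BF} Butsch, L. and Fasen-Hartmann, V. (2025). Estimation of the number of principal components in high-dimensional multivariate extremes. arXiv:2505.22437. Journal version: \emph{Scand. J. Stat.}, doi:10.1111/sjos.70026.

\bibitem{CHP} Cai, T.~T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} \textbf{48} 1255--1280.

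\bibitem{CMC} Chakraborty, A., Mukherjee, S.~S. and Chakrabarti, A. (2020). High dimensional PCA: a new model selection criterion. arXiv:2011.04470.

\bibitem{CSW} Cooley, D., Sabourin, A. and Wixson, T. (2026). Principal component analysis for multivariate extremes. arXiv:2606.07213.

\bibitem{CT} Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. \emph{Biometrika} \textbf{106} 587--604.

\bibitem{DS} Drees, H. and Sabourin, A. (2021). Principal component analysis for multivariate extremes. \emph{Electron. J. Stat.} \textbf{15} 908--943.

\bibitem{DMW} Drton, M., McCormack, A. and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

\bibitem{EK} El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.} \textbf{19} 2362--2405.

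\bibitem{HZGZ} Hu, J., Zhang, J., Guo, J. and Zhu, J. (2020). Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371.

\bibitem{HHI} Hung, H., Huang, S.-Y. and Ing, C.-K. (2020). A generalized information criterion for high-dimensional PCA rank selection. arXiv:2004.13914.

\bibitem{Jiang} Jiang, T. (2004). The limiting distributions of eigenvalues of sample correlation matrices. \emph{Sankhy\=a} \textbf{66} 35--48.

\bibitem{Joh} Johnstone, I.~M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} \textbf{29} 295--327.

\bibitem{JY} Johnstone, I.~M. and Yang, J. (2018). Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data. arXiv:1810.10427.

\bibitem{MP} Mar\v{c}enko, V.~A. and Pastur, L.~A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} \textbf{1} 457--483.

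\bibitem{Paul} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} \textbf{17} 1617--1642.

\bibitem{TB} Tipping, M.~E. and Bishop, C.~M. (1999). Probabilistic principal component analysis. \emph{J. R. Stat. Soc. Ser. B} \textbf{61} 611--622.

\bibitem{YBK} Yin, Y.~Q., Bai, Z. and Krishnaiah, P.~R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} \textbf{78} 509--521.

\end{thebibliography}
\end{document}
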